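# The Residual Capacity Bound for Directed Multicommodity Network Design Has an Almost Linear Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case quality of the standard strong lower bound for the multicommodity capacitated network design problem on directed networks. This bound is obtained, equivalently, from the residual capacity inequalities or from the extended linking inequalities of the multiple choice 0-1 model. For instances with $q$ commodities, the supremum of the ratio between the optimal value and the bound is exactly $q+1$. Our main result is a family of instances with at most $m$ nodes, arcs and commodities, for which the bound is $m^{o(1)}$ and the optimal value is $m^{1-o(1)}$. This ratio is the largest possible, up to a factor $m^{o(1)}$. The instances are acyclic and have bounded degrees, 0-1 design costs, no routing costs and nonbinding capacities. They therefore also determine, up to the same factor, the integrality gap of the flow relaxation of the directed Steiner forest problem. A ratio of $m^{1-o(1)}/p$ remains after adding all inequalities that can be derived by shrinking the network to $p$ nodes, including the cutset and flow-cutset inequalities.

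**Keywords:** *Multicommodity Capacitated Network Design, Residual Capacity Inequalities, Integrality Gap, Directed Steiner Forest, Partition Inequalities.*

## 1 Introduction

In the *multicommodity capacitated network design problem* (MCND), we are given a directed network $G=(N,A)$ and a set $K$ of commodities. Commodity $k$ has to send $d^k>0$ units from its origin $O(k)$ to its destination $D(k)\ne O(k)$, and each unit pays $c^k_a\ge0$ to use arc $a$. Capacity is bought in whole *facilities*: a facility on arc $a$ costs $f_a\ge0$ and carries up to $u_a>0$ units. Let $x^k_a$ be the fraction of commodity $k$ sent on arc $a$, and let $y_a$ be the number of facilities on that arc. The usual model, denoted $I$, is

$$\min\ \sum_{k\in K}\sum_{a\in A}d^kc^k_ax^k_a+\sum_{a\in A}f_ay_a \tag{1}$$

$$\sum_{a\text{ leaving }i}x^k_a-\sum_{a\text{ entering }i}x^k_a=\delta^k_i\qquad i\in N,\ k\in K \tag{2}$$

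$$\sum_{k\in K}d^kx^k_a\le u_ay_a\qquad a\in A \tag{3}$$

$$0\le x^k_a\le1,\quad y_a\in\mathbb Z_{\ge0}\qquad a\in A,\ k\in K, \tag{4}$$

where $\delta^k_i$ equals $1$ at $O(k)$, $-1$ at $D(k)$, and $0$ elsewhere.

The linear programming (LP) relaxation of $I$ is weak, and it is commonly strengthened by convexifying (3)–(4) on each arc. The *residual capacity inequalities* of Magnanti, Mirchandani and Vachani [14], which can be separated in linear time [2], do this in the original space. Frangioni and Gendron [9], building on [8], prove that the *extended linking inequalities* of a 0-1 reformulation give the same bound, and they compute it by column-and-row generation. We denote this relaxation by $LP^+$ and call its value the *residual capacity bound*. In the experiments of [9], it is often twice the value of the LP relaxation of $I$. Even so, on most of the largest instances, the best solution found exceeds it by more than 10%. This raises the question of how large the *gap*, the ratio between the optimal values of $I$ and $LP^+$, can be.

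Most of what is known concerns the case in which there are no routing costs and one facility can carry the total demand. MCND is then the *directed Steiner forest* problem, and $LP^+$ is its standard flow relaxation. Zosin and Khuller [16] give instances with a single origin and gap $\Omega(\sqrt{|K|})$. Li and Laekhanukit [13] show that, with a single origin, the gap can be a small power of $|N|$. Bodwin, Hoppenworth and Trabelsi [5] derive polynomial lower bounds for several origins from extremal path systems. We know of no published lower bound, in terms of $|N|$ or $|A|$, with an exponent larger than $1/2$. On the algorithmic side, directed Steiner forest can be approximated within $O(|K|^{1/2+\epsilon})$ [7] and within $O(|N|^{2/3+\epsilon})$ [4], but these guarantees are relative to the integer optimum. The undirected counterpart behaves much better; see [10] for tight results on nonuniform buy-at-bulk network design.

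In this paper, we show that on directed networks the gap is essentially as large as elementary arguments allow.

1. Over all instances with $q$ commodities, the supremum of the gap is exactly $q+1$. It is exactly $q$ when one facility can carry the total demand (Theorem 7). The construction is short, and a linear lower bound may be known to specialists, although we have not found one in the literature. The networks it uses are very large compared with $q$.

2. There are instances with at most $m$ nodes, arcs and commodities whose gap is $m^{1-o(1)}$ (Theorem 13). This is our main result. The gap never exceeds $2|A|+2$, and it is $O(|N|\log|N|+\log|K|)$, so the exponent is the best possible. The instances are directed Steiner forest instances on acyclic networks of bounded degree, with 0-1 costs. In particular, the guarantees of [4, 7] cannot be certified by the flow relaxation.

3. On the same instances, the gap is still at least $m^{1-o(1)}/p$ after adding every inequality that is valid for a relaxation obtained by shrinking the network to at most $p$ nodes (Theorem 14).

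The proof of the main result starts from layered graphs whose steps are lattice points on a sphere. This device is due to Behrend [3]. It underlies the graphs of Ruzsa and Szemerédi [15], and Hesse [12] uses a similar convexity argument to force unique paths. We use it to give each commodity many disjoint paths and no others. The difficulty is to prove that, whichever path each commodity selects, the selected paths cannot overlap much. When the paths are arithmetic progressions, this is a question of the same type as the arithmetic Kakeya conjecture [11]. We avoid it by perturbing the progressions with random shifts that have a triangular dependence structure. We then make the network sparse by means of a product in which one factor moves at a time, as in [12]. Our factors move on widely separated time scales, and this preserves the bound on the overlap.

Section 2 recalls the properties of the bound that we need, and Section 3 gives upper bounds on the gap. Section 4 determines the gap for a given number of commodities, and Section 5 contains the main construction. Section 6 deals with cutset and partition inequalities, and Section 7 lists some open questions.

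We write $v(\cdot)$ for the optimal value of a model. For a vector $f$ indexed by the arcs and an arc set or path $B$, we write $f(B)=\sum_{a\in B}f_a$. All instances are assumed feasible, and the gap $v(I)/v(LP^+)$ is considered only when $v(LP^+)>0$. An instance is *uncapacitated* if $u_a\ge\sum_kd^k$ for every arc. A *Steiner instance* is one with zero routing costs, unit demands, $u_a=|K|$ and $f_a\in\{0,1\}$.

## 2 The Residual Capacity Bound

Let $X_a$ be the set of pairs $(x_a,y_a)$, with $x_a=(x^k_a)_{k\in K}$, that satisfy (3)–(4) for arc $a$. We define $LP^+$ as the problem of minimizing (1) subject to (2) and

$$(x_a,y_a)\in conv(X_a)\qquad a\in A.$$

By [9, Propositions 2 and 3, Theorem 7], $v(LP^+)$ is the common value of three relaxations: the LP relaxation with all residual capacity inequalities, the LP relaxation of the multiple choice model with all extended linking inequalities, and the Lagrangian dual with respect to (2). We use only the following properties, in which $\kappa_a=\max\{1,\sum_kd^k/u_a\}$.

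**Proposition 1** *Every point of $conv(X_a)$ satisfies (3) and the inequalities $x^k_a\le y_a$, and it stays in $conv(X_a)$ when $y_a$ is increased. Conversely, if $x_a\ge0$ and $\kappa_a\max_kx^k_a\le y_a\le1$, then $(x_a,y_a)\in conv(X_a)$.*

**Proof.** The inequalities are valid for $X_a$, and $X_a$ is closed under adding 1 to $y_a$. For the converse, we may assume $y_a>0$. The point is then a convex combination of $(0,0)$ and $(x_a/y_a,1)$, which both belong to $X_a$. ■

In the uncapacitated case, $conv(X_a)$ is therefore described by $0\le x^k_a\le\min\{1,y_a\}$, and $LP^+$ is the usual flow relaxation.

All our examples are *site networks*. A *site* is a pair of nodes joined by an arc of design cost 1. All other arcs are called *links* and have design cost 0. Links that enter a site end at its first node, and links that leave it start at its second node. There are no routing costs, so the cost of a solution is the number of facilities installed on sites.

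**Proposition 2** *Consider a site network with $n$ sites and $\kappa_a=\kappa$ on every arc. If every commodity has $J\ge\kappa$ origin-destination paths, no two of which share a site, then $v(LP^+)\le\kappa n/J$.*

**Proof.** Send a fraction $1/J$ of each commodity along each of its paths. Set $y_a=\kappa/J$ on sites and $y_a=\lceil\kappa\rceil$ on links. On links, we obtain points of $X_a$. On sites, Proposition 1 applies. ■

## 3 Upper Bounds on the Gap

Fix an optimal solution $(x,y)$ of $LP^+$, with routing cost $C$ and design cost $F$. By flow decomposition, each commodity $k$ has a probability distribution $\mu^k$ on its origin-destination paths, under which arc $a$ is used with probability at most $x^k_a\le y_a$. Define

$$l^k_a=d^k\left(c^k_a+f_a/u_a\right),\qquad\lambda^k=\sum_{a\in A}l^k_ax^k_a.$$

A path $P$ drawn from $\mu^k$ satisfies $\mathbb E\,f(P)\le F$ and $\mathbb E\,l^k(P)\le\lambda^k$. By (3),

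$$\sum_{k\in K}\lambda^k\le C+F. \tag{5}$$

If each commodity $k$ is routed on a single path $P^k$, rounding up adds less than one facility on each arc that is used. Hence

$$v(I)\le f\Big(\bigcup_kP^k\Big)+\sum_kl^k(P^k). \tag{6}$$

**Proposition 3** *The gap is at most $|K|+1$. For uncapacitated instances, it is at most $|K|$.*

**Proof.** Draw each $P^k$ from $\mu^k$. By (5), the right-hand side of (6) has expectation at most $|K|F+C+F$. In the uncapacitated case, one facility on each used arc is enough, and the expected cost is at most $|K|F+C$. ■

The next statement is the sampling argument of Berman et al. [4], in a form that we also need in Section 6.

**Proposition 4** *Consider a directed multigraph with $n$ nodes and $m$ arcs, nonnegative arc vectors $y$ and $\beta$, and a number $\phi>0$. Suppose that each $k\in K$ has an origin, a destination, arc lengths $l^k$ with no negative cycle, and a threshold $\theta^k$. Suppose also that, for each $k$, a flow of value at least $\phi$ can be sent along origin-destination paths of length at most $\theta^k$, with at most $y_a$ units on each arc $a$. Let $\Lambda=n\ln(m+1)+\ln(4|K|)$.*

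*Then some arc set $B$ contains, for every $k$, an origin-destination path of length at most $\theta^k$, and satisfies*

$$\beta(B)\le\frac{2\Lambda}{\phi}\sum_a\beta_ay_a.$$

**Proof.** Put each arc $a$ in $B$ independently with probability $1-e^{-\Lambda y_a/\phi}\le\Lambda y_a/\phi$. By Markov's inequality, the bound on $\beta(B)$ holds with probability at least $1/2$.

Fix $k$, and let $T$ be an arborescence rooted at its origin, not necessarily spanning. Let $\pi_T(i)$ be the length of the path to $i$ in $T$, or $+\infty$ if $i$ is not in $T$. Let $E_T$ be the set of arcs $a$, with tail $i$ and head $j$, such that $\pi_T(i)$ is finite and $\pi_T(j)>\pi_T(i)+l^k_a$. Call $T$ *long* if $\pi_T$ exceeds $\theta^k$ at the destination.

If $T$ is long, every origin-destination path of length at most $\theta^k$ meets $E_T$. Hence $y(E_T)\ge\phi$, and $B$ misses $E_T$ with probability at most $e^{-\Lambda}$. If $B$ contains no suitable path for $k$, then a shortest path arborescence $T$ of $B$ is long, and $B$ misses $E_T$. There are at most $(m+1)^n$ arborescences with a given root. Thus $B$ fails for some $k$ with probability at most $|K|(m+1)^ne^{-\Lambda}=1/4$. ■

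**Proposition 5** *The gap is at most $2|A|+2$, and at most $4|N|\ln(|A|+1)+4\ln(4|K|)+2$.*

**Proof.** Under $\mu^k$, the paths with $l^k(P)\le2\lambda^k$ have probability at least $1/2$. The paths that use an arc with $y_a<1/(2|A|)$ have probability less than $1/2$. So each commodity has a path of length at most $2\lambda^k$ that avoids these arcs. The remaining arcs have total design cost at most $2|A|F$, and the first bound follows from (5)–(6). For the second bound, choose the paths by Proposition 4, with $\beta=f$, $\phi=1/2$ and $\theta^k=2\lambda^k$. ■

The examples of [13, 16] have a single origin, and such examples cannot approach these upper bounds. We prove this with the "bunches" of Charikar et al. [6]. For the directed Steiner tree problem, the statement may be folklore.

**Proposition 6** *If all commodities have the same origin and $c^k_a$ does not depend on $k$, the gap is at most $12\sqrt{|K|}+4$.*

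**Proof.** Here $l^k=d^kl$ for a common vector $l$. Call a path in the support of $\mu^k$ *good* if $f(P)\le4F$ and $l^k(P)\le4\lambda^k$. Good paths have probability at least $1/2$.

We route the commodities in groups. Suppose that $h$ commodities remain, and let $\rho=2F/\sqrt h$. A commodity is *close* to node $i$ if one of its good paths visits $i$ and has design cost at most $\rho$ after $i$. If a remaining commodity is close to the origin, we route it alone, at design cost at most $\rho$.

Otherwise, on each good path of a remaining commodity $k$, the arcs to whose heads $k$ is close have design cost more than $\rho$. Let $n_a$ be the number of remaining commodities that are close to the head of $a$. Then $\sum_af_ay_an_a>h\rho/2=F\sqrt h$, so more than $\sqrt h$ remaining commodities are close to some node $i$. Take a good path witnessing this for each of them. Among the initial parts of these paths up to $i$, select the shortest for $l$, and use it for the whole group. No length increases, and the design cost per commodity is at most $4F/\sqrt h+\rho=6F/\sqrt h$.

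In total, the design cost of the arcs used is at most $6F\sum_{h=1}^{|K|}h^{-1/2}\le12F\sqrt{|K|}$, and the lengths sum to at most $4(C+F)$. We remove any cycles and apply (6). ■

Together with [16], this shows that the worst-case gap in this class is $\Theta(\sqrt{|K|})$.

## 4 The Gap for a Given Number of Commodities

We now show that Proposition 3 cannot be improved. Each commodity has to cross a grid in its own coordinate direction, so all commodities share every site in the relaxation. We pass to a covering graph without short cycles, which prevents such sharing in integer solutions.

**Theorem 7** *For every $q\ge1$, the supremum of the gap over the instances with $q$ commodities is $q+1$. Over uncapacitated instances, and already over Steiner instances, it is $q$. Both values are approached on acyclic networks with zero routing costs and equal facility capacities.*

**Proof.** Let $\ell\ge2$. Since free groups are residually finite, there is a finite group $\Omega$ with elements $g_1,\dots,g_q$ such that no nonempty reduced word of length at most $(q+1)\ell$ in the $g_k^{\pm1}$ equals the identity.

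The sites are the pairs $(z,g)\in\{1,\dots,\ell\}^q\times\Omega$. Whenever $z_k<\ell$, there is a link of *color* $k$ from $(z,g)$ to $(z+e_k,gg_k)$, where $e_k$ is the $k$th unit vector. We say that this link has *type* $(k,z_k)$. A new node $O(k)$ is linked to all sites with $z_k=1$, and all sites with $z_k=\ell$ are linked to a new node $D(k)$. The network is acyclic, and it has three properties.

(a) The links of color $k$ partition the sites into $J=\ell^{q-1}|\Omega|\ge2$ paths of commodity $k$, each with $\ell$ sites.

(b) For $1\le j<\ell$, every path from $O(k)$ to $D(k)$ uses exactly one link of type $(k,j)$.

(c) A nonempty set of at most $(q+1)\ell$ colored links touches more sites than it has links.

To see (c), note that each site has at most one entering and one leaving link of each color. An undirected cycle of colored links therefore spells a reduced word equal to the identity. Hence the set in (c) is a forest.

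Consider first the Steiner instance on this network. By (a) and Proposition 2, $v(LP^+)\le\ell$. In a feasible solution of $I$, property (b) allows us to select a link of each type that carries positive flow. Every site touched by these $q(\ell-1)$ links has a facility. By (c), $v(I)>q(\ell-1)$, so the gap tends to $q$ as $\ell$ grows.

Now let every facility have capacity $U\ge q$, and set $d^1=U+1$ and $d^k=1$ for $k>1$. Then $\kappa=1+q/U\le J$, and $v(LP^+)\le(1+q/U)\ell$. Given a feasible solution of $I$, select one link with positive flow for each type $(k,j)$ with $k>1$. For each type $(1,j)$, select two links that carry commodity 1, if there are two. Otherwise a single link carries all $U+1$ units; we select it and note that the site at its tail has at least two facilities.

Suppose that the latter case occurs $b$ times. The $b$ tails are distinct sites, since their first coordinates differ. We have selected $(q+1)(\ell-1)-b$ links, and by (c) they touch more sites than that. Thus $v(I)>(q+1)(\ell-1)$. The gap tends to $q+1$ as $\ell$ and $U$ grow. The upper bounds are given by Proposition 3. ■

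## 5 The Gap for a Given Network Size

The networks of Section 4 have more than $\ell^q$ sites. To obtain a gap that is almost linear in the size of the network, we need a network with $m$ arcs in which each commodity has $m^{1-o(1)}$ site-disjoint paths, while any choice of one path per commodity uses $m^{1-o(1)}$ sites. We first build a dense layered graph, the *block*, and then take a product of blocks.

Throughout this section, $r$ is a sufficiently large integer and

$$M=2^{r^2},\qquad t=5r^4,\qquad\ell=r^6,\qquad L=\ell^r,\qquad\Gamma=(\mathbb Z/2LM\mathbb Z)^r.$$

Integer vectors of dimension $r$ are also regarded as elements of $\Gamma$.

### 5.1 Building the Block

The squared Euclidean norm takes at most $rM^2$ values on $\{1,\dots,M\}^r$. Hence this box contains a set $S$ of vectors of equal norm whose size $\sigma=|S|$ satisfies

$$M^{r-2}/r\le\sigma\le M^r.$$

For $b\in S$, the function $\xi\mapsto\langle\xi,b\rangle$ takes at most $rLM^2$ values on $\{0,\dots,LM-1\}^r$. It is therefore constant on a subset $T_b$ of this second box with

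$$|T_b|=h:=\left\lceil(LM)^r/(rLM^2)\right\rceil.$$

The block has *stages* $j=0,\dots,L-1$, a set of *states* $Z=\Gamma^r$, and a set of *directions* $V=S^r$. Thus a direction $w=(w_1,\dots,w_r)$ has $r$ components, each of which is a vector of $S$.

For every stage $j$ and every *prefix* $\pi\in S^s$ with $0\le s<r$, we fix a *shift* $\rho_j(\pi)\in\Gamma$. The shifts are chosen in Section 5.2. For $w\in S^s$ with $0\le s\le r$, define $\psi_j(w)\in\Gamma^s$ by

$$\psi_j(w)_i=j\,w_i+\rho_j(w_1,\dots,w_{i-1})\qquad i=1,\dots,s. \tag{7}$$

Note that the shift in component $i$ depends only on the earlier components of $w$.

The vertices of the block are the pairs $(j,z)$, with $j$ a stage and $z\in Z$. For each $j\ge1$, $z\in Z$ and $w\in V$, there is an arc with label $w$,

$$(j-1,\,z)\longrightarrow\big(j,\ z+\psi_j(w)-\psi_{j-1}(w)\big).$$

Parallel arcs are merged. The *routes* of a direction $w$ are the paths whose state at stage $j$ is

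$$R(j)=\xi+\psi_j(w),\qquad\text{for a fixed }\xi\in T_{w_1}\times\dots\times T_{w_r}.$$

Each direction has $H=h^r$ routes, and they are pairwise vertex-disjoint. Since $|\Gamma|/h\le2^rrLM^2$ and $\log_2L=6r\log_2r$, we have

$$|Z|=2^{r^4+O(r^3\log r)},\qquad|V|/\sigma\ge2^{r^4-O(r^3)},\qquad|Z|/H\le2^{O(r^3)}. \tag{8}$$

**Proposition 8** *For any choice of the shifts, a path of the block that starts at the first vertex of a route of $w$ and ends at the last vertex of a route of $w$ is itself a route of $w$.*

**Proof.** Let the path go from state $\xi+\psi_0(w)$ to state $\xi'+\psi_{L-1}(w)$, and let $w^1,\dots,w^{L-1}$ be labels of its arcs. We prove by induction on $i$ that $w^j_i=w_i$ for all $j$.

Suppose that all labels begin with $\pi=(w_1,\dots,w_{i-1})$. By (7), the $j$th arc adds $w^j_i+\rho_j(\pi)-\rho_{j-1}(\pi)$ to component $i$ of the state. The shifts telescope, and we obtain

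$$\xi_i+\sum_{j=1}^{L-1}w^j_i=\xi'_i+(L-1)w_i\qquad\text{in }\Gamma.$$

As integer vectors, both sides have all their coordinates in $[0,2LM)$. The equation therefore holds in $\mathbb Z^r$. We take its inner product with $w_i$. Since $\xi_i,\xi'_i\in T_{w_i}$, this gives

$$\sum_{j=1}^{L-1}\langle w^j_i,w_i\rangle=(L-1)\|w_i\|^2.$$

All vectors of $S$ have the same norm, so the Cauchy-Schwarz inequality forces $w^j_i=w_i$ for every $j$. This completes the induction. All labels equal $w$, and the path is the route defined by $\xi$. ■

### 5.2 Choosing the Shifts

We want no small set of vertices to contain $\ell$ vertices from routes of many different directions. We obtain this one component at a time.

For $0\le s\le r$, an *$s$-cell* is a pair $(j,z)$, with $j$ a stage and $z\in\Gamma^s$. For $s\ge1$, its *parent* is the $(s-1)$-cell obtained by deleting the last component of $z$. A *trail* of $w\in S^s$ is a set of $s$-cells of the form

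$$\{(j,\ \xi+\psi_j(w)):0\le j<L\},\qquad\xi\in\Gamma^s.$$

By (7), the parents of the cells of a trail of $w$ are distinct and form a trail of $(w_1,\dots,w_{s-1})$. The $r$-cells are the vertices of the block, and every route is a trail.

A set $Y$ of $s$-cells is *sparse* if every $(s-1)$-cell is the parent of fewer than $\sigma$ elements of $Y$. We say that $Y$ *catches* the prefix $\pi\in S^{s-1}$ if, for some $b\in S$, some trail of $(\pi,b)$ has at least $t$ cells in $Y$.

**Proposition 9** *The shifts can be chosen so that, for every $s\in\{1,\dots,r\}$, every sparse set $Y$ of $s$-cells catches at most $|Y|$ prefixes.*

**Proof.** Choose all shifts independently and uniformly in $\Gamma$. Let $W=L|Z|$. For every $s$, this is an upper bound on the number of $s$-cells, on $|S^s|$ and on $|\Gamma^s|$. The empty set catches no prefix, so fix $s$ and a sparse set $Y$ of size $n\ge1$. Condition on the shifts of all prefixes of length less than $s-1$.

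Fix $\pi\in S^{s-1}$, $b\in S$ and $\xi\in\Gamma^s$, and consider the corresponding trail of $(\pi,b)$. The parent of its cell at stage $j$ is now determined. The last component of that cell is $\xi_s+jb+\rho_j(\pi)$. These components are uniform in $\Gamma$ and independent for different $j$. Since $Y$ is sparse, each cell lies in $Y$ with probability at most

$$\sigma/|\Gamma|\le(2L)^{-r}\le1/(2L).$$

Thus the trail has at least $t$ cells in $Y$ with probability at most $L^t(2L)^{-t}=2^{-t}$. Summing over $b$ and $\xi$, we find that $Y$ catches $\pi$ with probability at most $W^22^{-t}$.

Under our conditioning, this event depends only on the shifts $\rho_j(\pi)$, $0\le j<L$. The events for different prefixes $\pi$ are therefore independent, and $Y$ catches $n$ or more prefixes with probability at most $(W^32^{-t})^n$. This bound does not depend on the conditioning.

There are at most $W^n$ sets $Y$ of size $n$. Hence the statement fails with probability at most

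$$r\sum_{n\ge1}\left(W^42^{-t}\right)^n.$$

By (8), $W^42^{-t}=2^{-r^4+O(r^3\log r)}$, so this probability is less than 1 for large $r$. ■

From now on, we fix shifts that satisfy Proposition 9.

**Proposition 10** *For every set $X$ of vertices of the block, at most $\sigma|X|$ directions have a route with at least $\ell$ vertices in $X$.*

**Proof.** We prove the following by induction on $s$: for every set $X$ of $s$-cells, at most $\sigma|X|$ elements of $S^s$ have a trail with more than $st$ cells in $X$. The case $s=r$ implies the proposition, because $\ell>rt$.

For $s=0$, the set $S^0$ has one element, and this element is counted only if $X\ne\emptyset$. Let $s\ge1$. Let $X'$ be the set of $(s-1)$-cells that are parents of at least $\sigma$ elements of $X$, and let $Y$ be the set of elements of $X$ whose parent is not in $X'$. Then $Y$ is sparse, and

$$|Y|+\sigma|X'|\le|X|.$$

Suppose that a trail of $(\pi,b)$ has more than $st$ cells in $X$. If at least $t$ of them are in $Y$, then $Y$ catches $\pi$. By Proposition 9, this happens for at most $|Y|$ prefixes. Otherwise, the parents form a trail of $\pi$ with more than $(s-1)t$ cells in $X'$. By induction, this happens for at most $\sigma|X'|$ prefixes. So there are at most $|X|$ choices for $\pi$, and $\sigma$ choices for $b$. ■

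### 5.3 Assembling the Network

A vertex of the block can have $|V|$ leaving arcs, which is almost the number of vertices. We therefore use $r$ copies of the block and advance only one copy at a time. Between two moves of copy $i-1$, copy $i$ passes through $\ell$ stages. This allows us to apply Proposition 10 to one copy after another.

For $\tau=0,\dots,L-1$, define the *checkpoint*

$$\chi(\tau)=\left(\lfloor\tau/\ell^{r-1}\rfloor,\ \lfloor\tau/\ell^{r-2}\rfloor,\ \dots,\ \lfloor\tau/\ell\rfloor,\ \tau\right).$$

The checkpoints are distinct and componentwise nondecreasing. They therefore all occur in a sequence of vectors that goes from $(0,\dots,0)$ to $(L-1,\dots,L-1)$, increasing one coordinate by 1 at each step. We fix such a sequence and call it the *schedule*. It has at most $rL$ terms.

The commodities are the tuples $k=(k_1,\dots,k_r)\in V^r$. The network has three parts.

- *Core.* There is a site $(\mathbf j;z_1,\dots,z_r)$ for each term $\mathbf j$ of the schedule and each $(z_1,\dots,z_r)\in Z^r$. Suppose that the next term $\mathbf j'$ increases coordinate $i$. For each arc $(j_i,z_i)\to(j_i+1,z'_i)$ of the block, this site is linked to $(\mathbf j';z_1,\dots,z'_i,\dots,z_r)$.

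- *Entrance.* For $0\le i<r$, there is an ordinary node for each tuple $(z_1,\dots,z_i,k_{i+1},\dots,k_r)\in Z^i\times V^{r-i}$. It is linked to every tuple obtained by replacing $k_{i+1}$ with the first state of a route of $k_{i+1}$. The tuples in $Z^r$ stand for the sites of the first term of the schedule. The origin $O(k)$ is the node $(k_1,\dots,k_r)$.

- *Exit.* This part is built like the entrance, on new nodes, using last states instead of first states and reversing all links. It is attached to the sites of the last term of the schedule, and $D(k)$ is its node $(k_1,\dots,k_r)$.

We consider the Steiner instance on this acyclic site network.

**Proposition 11** *The paths from $O(k)$ to $D(k)$ correspond one-to-one to the tuples $(R_1,\dots,R_r)$ in which $R_i$ is a route of $k_i$. At term $\mathbf j$ of the schedule, the path visits the site $(\mathbf j;R_1(j_1),\dots,R_r(j_r))$. Consequently,*

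$$v(LP^+)\le rL\,(|Z|/H)^r.$$

**Proof.** In the first term of the schedule, $O(k)$ reaches exactly the sites in which each $z_i$ is the first state of a route of $k_i$. It reaches each of them by a unique path. The symmetric statement holds for $D(k)$. A path through the core induces, in each copy, a path of the block from stage $0$ to stage $L-1$. By Proposition 8, the path induced in copy $i$ is a route of $k_i$. Conversely, each tuple of routes defines a path.

Two different tuples differ in some copy, and there their routes are vertex-disjoint. So each commodity has $H^r$ paths, no two of which share a site. There are at most $rL|Z|^r$ sites, and Proposition 2 applies with $\kappa=1$. ■

**Proposition 12** *We have $v(I)\ge(|V|/\sigma)^r$.*

**Proof.** Take a feasible solution of $I$. For each commodity $k$, choose a path all of whose sites have a facility, and let $(R^k_1,\dots,R^k_r)$ be its tuple of routes. For $0\le i\le r$, let $Q_i$ be the set of all tuples

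$$\Big(\tau;\ R^k_1(\lfloor\tau/\ell^{i-1}\rfloor),\ \dots,\ R^k_{i-1}(\lfloor\tau/\ell\rfloor),\ R^k_i(\tau);\ k_{i+1},\dots,k_r\Big), \tag{9}$$

where $k\in V^r$ and $0\le\tau<\ell^i$. For $i=0$, the tuple is $(0;k_1,\dots,k_r)$, so $|Q_0|=|V|^r$. For $i=r$, it identifies the site that the path of $k$ visits at checkpoint $\chi(\tau)$. Hence the cost of the solution is at least $|Q_r|$. It remains to show that

$$|Q_{i-1}|\le\sigma|Q_i|\qquad i=1,\dots,r. \tag{10}$$

Fix a *context* $(\tau';z_1,\dots,z_{i-1};k_{i+1},\dots,k_r)$, with $0\le\tau'<\ell^{i-1}$. Define

$$V'=\{w\in V:(\tau';z_1,\dots,z_{i-1};w,k_{i+1},\dots,k_r)\in Q_{i-1}\},$$

$$X=\{(\tau,z):\lfloor\tau/\ell\rfloor=\tau',\ (\tau;z_1,\dots,z_{i-1},z;k_{i+1},\dots,k_r)\in Q_i\}.$$

Since $\ell^i\le L$, the set $X$ is a set of vertices of the block.

Let $w\in V'$, and let $k$ be a commodity that generates the corresponding element of $Q_{i-1}$, so that $k_i=w$. Consider the $\ell$ integers $\tau$ with $\lfloor\tau/\ell\rfloor=\tau'$. For each of them and each $e<i$, we have $\lfloor\tau/\ell^{i-e}\rfloor=\lfloor\tau'/\ell^{i-1-e}\rfloor$. The first $i-1$ states of the tuple (9) are therefore $z_1,\dots,z_{i-1}$, and $(\tau,R^k_i(\tau))\in X$. Thus $w$ has a route with $\ell$ vertices in $X$.

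By Proposition 10, $|V'|\le\sigma|X|$. Each element of $Q_{i-1}$, and each element of $Q_i$, is counted in exactly one context. Summing over the contexts gives (10). ■

We can now state the main result.

**Theorem 13** *For every sufficiently large $m$, there is a Steiner instance with at most $m$ nodes, $m$ arcs and $m$ commodities, on an acyclic network with in-degrees and out-degrees at most two, such that*

$$v(LP^+)\le2^{O((\log m)^{4/5})}\qquad\text{and}\qquad v(I)\ge m\cdot2^{-O((\log m)^{4/5}\log\log m)}.$$

*Consequently, the worst-case gap of MCND on networks with at most $m$ arcs is $m^{1-o(1)}$. The same holds for the flow relaxation of the directed Steiner forest problem, whether $m$ bounds the number of arcs or the number of nodes.*

**Proof.** The core has at most $rL|Z|^r$ sites, and each is linked to at most $|V|\le|Z|$ other sites. The entrance and the exit each have at most $r|Z|^r$ nodes and $r|Z|^rH$ links, where $H\le|Z|$. There are $|V|^r$ commodities.

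At each node with more than two entering arcs, we merge these arcs through a balanced binary tree of links, and we treat leaving arcs in the same way. This changes the size by at most a constant factor. It preserves the origin-destination paths and the sites that they visit, so Propositions 11 and 12 still hold. By (8), the numbers of nodes, arcs and commodities are

$$O(rL|Z|^{r+1})\le2^{r^5+cr^4\log r}$$

for a constant $c$. Choose the largest $r$ for which the right-hand side is at most $m$. Then $\log_2m=r^5+O(r^4\log r)$. By (8) and Propositions 11 and 12,

$$v(LP^+)\le2^{O(r^4)},\qquad v(I)\ge2^{r^5-O(r^4)}\ge m\cdot2^{-O(r^4\log r)}.$$

These are the stated estimates. The matching upper bounds follow from Proposition 5, since a directed Steiner forest instance has at most $|N|^2$ distinct origin-destination pairs. ■

## 6 Cutset and Partition Inequalities

Branch-and-cut algorithms for MCND supplement the residual capacity inequalities with inequalities derived from small aggregations of the network; see the survey [1]. Given a partition $\Pi$ of $N$, let $I_\Pi$ be the mixed-integer relaxation of $I$ in which, for each commodity, equations (2) are replaced by their sums over the classes of $\Pi$.

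Let $LP^+_p$ be obtained from $LP^+$ by adding every linear inequality in $(x,y)$ that is valid for some $I_\Pi$ with at most $p$ classes. Thus $LP^+_2$ includes all cutset and flow-cutset inequalities, and $LP^+_3$ includes all three-partition inequalities. These inequalities do not remove the gap, because Proposition 4 allows us to round the fractional solution cheaply on any network with few nodes.

**Theorem 14** *On the instances of Theorem 13, for every $p\ge1$,*

$$v(LP^+_p)\le p\cdot2^{O((\log m)^{4/5})},$$

*where the implied constant does not depend on $p$. Hence $v(I)/v(LP^+_p)\ge m^{1-o(1)}/p$.*

**Proof.** Let $J=H^r\le m$. Let $(\bar x,\bar y)$ be the solution of $LP^+$ that sends a fraction $1/J$ of each commodity along each of its $J$ paths, with $\bar y_a=1/J$ on sites and $\bar y_a=1$ on links.

Define the *depth* of a node as the largest number of nodes on a directed path that ends there. The largest depth is $\Delta=O(rL\log m)=2^{O(r\log r)}$. Set

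$$\Lambda=p\Delta\ln(m+1)+\ln(4m),\qquad\eta=2\Lambda(1+\ln J).$$

We have $1\le\eta\le p\,2^{O(r\log r)}$, so it suffices to show that $(\bar x,\eta\bar y)$ is feasible for $LP^+_p$. By Proposition 1, it is feasible for $LP^+$.

Let $\alpha x+\beta y\ge\gamma$ be valid for $I_\Pi$, where $\Pi$ has at most $p$ classes. Since facilities can always be added, $\beta\ge0$. Refine $\Pi$ according to depth, and contract each refined class. Depth increases along every arc, so we obtain an acyclic multigraph with at most $p\Delta$ nodes and the same arc set. The $J$ paths of each commodity remain paths in this multigraph. Conversely, the incidence vector of any path from the class of $O(k)$ to the class of $D(k)$ satisfies the aggregated equations of $I_\Pi$ for commodity $k$.

Give arc $a$ the length $\alpha^k_a$ for commodity $k$, and let $\theta^k_1\le\dots\le\theta^k_J$ be the lengths of its $J$ paths. For each $i\in\{1,\dots,J\}$, apply Proposition 4 to the contracted multigraph, with the vectors $\bar y$ and $\beta$, the thresholds $\theta^k_i$ and $\phi=i/J$. Install one facility on each arc of the resulting set $B$, and route each commodity on its path in $B$. This is a feasible solution of $I_\Pi$, so

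$$\gamma\le\sum_{k\in K}\theta^k_i+\frac{2\Lambda J}{i}\,\beta\bar y.$$

We average over $i=1,\dots,J$. The first term becomes $\alpha\bar x$, and the second is at most $\eta\,\beta\bar y$. Thus $(\bar x,\eta\bar y)$ satisfies the inequality. ■

## 7 Conclusions

We have determined the worst-case gap of the residual capacity bound on directed networks. It is exactly $q+1$ with $q$ commodities, and $m^{1-o(1)}$ with $m$ arcs. The second result needs neither routing costs nor binding capacities, and it persists under all inequalities derived from partitions into $m^{o(1)}$ classes. The good behavior of the bound in computations must therefore come from properties of the instances. The construction is asymptotic and says nothing about networks of the size tested in [9].

Several questions remain open. We have not tried to optimize the subpolynomial factor in Theorem 13. For the directed Steiner tree problem, the worst-case exponent in terms of $|N|$ lies between the value obtained in [13] and the value $1/2$ given by Proposition 6; our construction does not apply, because it needs many origins. Finally, the relaxation fails on our instances because it lets a commodity share a facility with different partners on each arc of its path. It would be useful to find a reformulation that restricts such changes of partners and is still suited to column-and-row generation.
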